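# The dimension limit for diagnostic checking of vector autoregressions with heteroscedastic white noise

Claude

*Autonomous unpublished manuscript*

## Summary

We determine how many series a vector autoregression can contain before its adequacy can no longer be tested. The coefficient matrices need not be sparse, and the errors are martingale differences with conditional heteroscedasticity of unknown form. With $p$ series and $n$ observations, the smallest omitted coefficient that a valid test can detect is of order $(n^{-1}\log p)^{1/2}+\exp(-\ell n/p)$, where $\ell$ lies between two positive constants. Estimating the model therefore costs nothing in rate until $p$ reaches the order $n/\log n$, and every fixed departure can be detected if and only if $p/n\to0$. The main step is an impossibility theorem: a Gaussian autoregression with an omitted lag is nearly a mixture of correctly specified autoregressions whose errors are stationary, conditionally normal and only slightly heteroscedastic. A maximum-type test with guaranteed finite-sample level attains the bound. If the errors are known to be independent and normal, the same omitted lag is detectable at the rate $n^{-1/2}$ even with $p$ proportional to $n$.

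## 1. Introduction

A fitted autoregression is usually checked by asking whether anything predictable remains in its errors. One may examine the residual autocorrelations (Box & Pierce, 1970; Hosking, 1980) or test the coefficients of additional lags (Tiao & Box, 1981). In economic and financial data the errors are rarely independent, because their conditional covariance changes over time. When the dimension is fixed, this affects the critical values but not the rate at which a misspecification can be detected; see Francq & Raïssi (2007) and Brüggemann et al. (2016).

Chang, Yao & Zhou (2017) raised the problem of model diagnosis in high dimensions with errors that need not be independent. Their maximum cross-correlation test detects correlations of order $(n^{-1}\log p)^{1/2}$ in an observed series, even if $p\gg n$. Later work includes Li et al. (2019), Chang, Chen & Wu (2024) and Chang, He, Li & Lin (2026). In a diagnostic check, however, the errors are not observed, and at least $p^2$ coefficients must be estimated first. To our knowledge it has not been established how large $p$ can then be, or whether dependence among the errors affects the answer.

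In this paper we answer both questions for martingale difference errors. The rate $(n^{-1}\log p)^{1/2}$ can be retained up to $p\asymp n/\log n$, and by no test beyond that order. When $p$ is proportional to $n$, there is a fixed Gaussian alternative against which every valid test has power barely above its level. Arbitrarily weak heteroscedasticity is enough to cause this. The same limit applies to estimating a single coefficient and to testing Granger causality.

The closest earlier work concerns regression with feedback. With strictly exogenous regressors, root-$n$ inference survives both heteroscedasticity and proportionally many regressors (Cattaneo et al., 2018). Mikusheva & Sølvsten (2023) showed that feedback can make least squares inconsistent in that regime, and corrected it when the feedback is linear and of finite duration. Our result shows that no correction exists when the feedback acts through an unrestricted volatility. Lattimore (2023) and Lin et al. (2023) obtained dimension-dependent lower bounds for adaptive designs that an adversary chooses freely. Those bounds do not cover autoregressions, whose regressors obey the model and receive new noise in every direction at every step.

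Our test uses the decorrelating weights of Deshpande et al. (2018), with a step size that gives the optimal order. Related recursions appear in the Kaczmarz method (Strohmer & Vershynin, 2009) and in Jain et al. (2021). The main contribution is the lower bound.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|A|_\infty$ for the largest absolute entry of $A$. The symbol $\preceq$ denotes the positive semidefinite order, and $d_{\rm TV}$ the total variation distance.

## 2. Methodology

### 2.1. Tests

Fix integers $1\le d<K$. We observe $p$-vectors $y_{1-K},\ldots,y_n$ from
$$
y_t=A_1y_{t-1}+\cdots+A_Ky_{t-K}+\varepsilon_t=\Theta x_t+\varepsilon_t, \tag{1}
$$
where $\Theta=(A_1,\ldots,A_K)$ and $x_t=(y_{t-1}^{\rm T},\ldots,y_{t-K}^{\rm T})^{\rm T}$. The autoregression of order $d$ is adequate under
$$
H_0:\ A_{d+1}=\cdots=A_K=0 .
$$
The size of a departure from $H_0$ is measured by $\Delta=\max_{d<k\le K}|A_k|_\infty$.

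Choose $\lambda>0$. For $j=1,\ldots,Kp$, let $s_{j,0}$ be the $j$th coordinate vector. For $t=1,\ldots,n$, put
$$
\gamma_{j,t}=\min\Big(\frac{\lambda}{n|s_{j,t-1}|},\frac1{|x_t|^2}\Big),\qquad
w_{j,t}=\gamma_{j,t}\,x_t^{\rm T}s_{j,t-1},\qquad
s_{j,t}=s_{j,t-1}-w_{j,t}x_t, \tag{2}
$$
with $\gamma_{j,t}=0$ if $s_{j,t-1}=0$. The weight $w_{j,t}$ is known at time $t-1$. Define
$$
\widehat\Theta_{ij}=\sum_{t=1}^nw_{j,t}y_{i,t}.
$$
If $\Theta_i^{\rm T}$ is the $i$th row of $\Theta$, then (1) and (2) give
$$
\widehat\Theta_{ij}-\Theta_{ij}=\sum_{t=1}^nw_{j,t}\varepsilon_{i,t}-\Theta_i^{\rm T}s_{j,n}. \tag{3}
$$
The first term is a martingale, and the second is controlled by the observable quantity $|s_{j,n}|$.

With $C_1$ and $\kappa$ as in Conditions 1 and 2 below, let
$$
T_n=n^{1/2}\max_{i\le p,\ j>dp}\big(|\widehat\Theta_{ij}|-C_1|s_{j,n}|\big),\qquad
{\rm cv}_\alpha=\{4\kappa\lambda\log(2Kp^2/\alpha)\}^{1/2}.
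$$
The test rejects $H_0$ when $T_n>{\rm cv}_\alpha$.

**Proposition 1.** *Let Conditions 1 and 2 hold. For all $n$, $p$ and $\lambda$, with probability at least $1-\alpha$,*
$$
|\widehat\Theta_{ij}-\Theta_{ij}|\le n^{-1/2}{\rm cv}_\alpha+C_1|s_{j,n}|\quad\text{for all } i,j .
$$
*In particular, ${\rm pr}(T_n>{\rm cv}_\alpha)\le\alpha$ under $H_0$.*

### 2.2. Computational issues

Computing $T_n$ takes $O(nK^2p^2)$ operations, the same as forming $\sum_tx_tx_t^{\rm T}$, and needs no matrix inversion or bandwidth. The critical value is conservative and requires upper bounds for $C_1$ and $\kappa$. Our concern is with attainable rates, and we report no simulations.

## 3. Theoretical properties

Fix any constants $C_1>1$ and $\kappa>1$.

**Condition 1.** The process satisfies $y_t=\sum_{j\ge0}\Psi_j\varepsilon_{t-j}$, where $\sum_j\Psi_jz^j=(I-\sum_kA_kz^k)^{-1}$. Moreover, $\sum_k\|A_k\|\le C_1$ and $\sum_j\|\Psi_j\|\le C_1$.

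**Condition 2.** The sequence $\{\varepsilon_t\}$ is adapted to a filtration $\{\mathcal F_t\}$, and for all $t\in\mathbb Z$ and $u\in\mathbb R^p$,
$$
E\{\exp(u^{\rm T}\varepsilon_t)\mid\mathcal F_{t-1}\}\le\exp(\kappa|u|^2/2),\qquad
E\{(u^{\rm T}\varepsilon_t)^2\mid\mathcal F_{t-1}\}\ge|u|^2/\kappa .
$$

Condition 1 expresses stability, and holds whenever $\sum_k\|A_k\|\le1-1/C_1$. Condition 2 implies that the errors are martingale differences, and hence serially uncorrelated. It requires neither stationarity nor mixing. It holds if
$$
\varepsilon_t\mid\mathcal F_{t-1}\sim N(0,\Sigma_t),\qquad \kappa^{-1}I\preceq\Sigma_t\preceq\kappa I. \tag{4}
$$

Put $\tau=(1-1/C_1)/4$. Let $Q_\delta$ be the law of the sample when the $\varepsilon_t$ are independent $N(0,I_p)$ and
$$
y_{1,t}=\delta y_{2,t-d-1}+\varepsilon_{1,t},\qquad
y_{3,t}=-\tau y_{2,t-d}+\varepsilon_{3,t},\qquad
y_{i,t}=\varepsilon_{i,t}\quad(i\ne1,3).
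$$
This Gaussian autoregression has two nonzero coefficients. It violates $H_0$ with $\Delta=\delta$, and satisfies both conditions if $\delta\le3\tau$.

**Theorem 1.** *For every $\omega\in(0,1)$ there are constants $c,C>0$, depending only on $\omega$, $K$, $C_1$ and $\kappa$, with the following property. Suppose that $n\ge2$, $p\ge C\log n$ and*
$$
0<\delta\le c\exp(-Cn/p).
$$
*Then $Q_\delta$ is within total variation distance $\omega$ of a mixture of laws, each of which satisfies $H_0$ and Condition 1 and has strictly stationary, ergodic errors of the form (4). Consequently, every test of level $\alpha$ under these laws has power at most $\alpha+\omega$ against $Q_\delta$.*

The idea of the proof is as follows. Under the null laws, the first series depends on the others through an unknown vector $\beta$. An observer predicts that series using the posterior mean $m_t$ of $\beta$. We let the volatility depend on the observer's error $\beta-m_t$, much as the signal does in the feedback code of Schalkwijk & Kailath (1966). Each new observation then moves $m_t$ almost exactly to a point whose prediction agrees with that of $Q_\delta$. Each move multiplies $|m_t|^2$ by $1+O(1/p)$ on average, so the disguise can be maintained for $n$ steps if $\delta$ is exponentially small in $n/p$.

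The test of § 2.1 succeeds above a bound of the same form.

**Theorem 2.** *Let Conditions 1 and 2 hold and $n\ge K$. There are $\lambda_0,c>0$, depending only on $K$, $C_1$ and $\kappa$, such that for $\lambda\ge\lambda_0$ and each $j$,*
$$
{\rm pr}\{|s_{j,n}|>\exp(-cn/p)\}\le2e^{-cn}. \tag{5}
$$
*If also $\Delta>2n^{-1/2}{\rm cv}_\alpha+2C_1\exp(-cn/p)$, then*
$$
{\rm pr}(T_n>{\rm cv}_\alpha)\ge1-\alpha/(Kp^2)-2e^{-cn}.
$$

Fix $\alpha\in(0,1/2)$ and consider all laws satisfying Conditions 1 and 2. Let $\delta^*_{n,p}$ be the infimum of those $\delta$ for which some test has level $\alpha$ under $H_0$ and power at least $1-\alpha$ whenever $\Delta\ge\delta$.

**Theorem 3.** *There are positive constants $c$, $C$ and $n_0$, depending only on $\alpha$, $K$, $C_1$ and $\kappa$, such that for $n\ge n_0$ and $2\le p\le n$,*
$$
c\Big\{\Big(\frac{\log p}{n}\Big)^{1/2}+e^{-Cn/p}\Big\}\ \le\ \delta^*_{n,p}\ \le\ C\Big\{\Big(\frac{\log p}{n}\Big)^{1/2}+e^{-cn/p}\Big\}.
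$$
*The same holds if attention is restricted to strictly stationary, ergodic errors of the form (4).*

Thus $\delta^*_{n,p}\asymp(n^{-1}\log p)^{1/2}$ when $p$ is at most a small multiple of $n/\log n$. If $p\log n/n\to\infty$, then $\delta^*_{n,p}=n^{-o(1)}$, so no polynomial rate is attainable. Finally, $\delta^*_{n,p}\to0$ if and only if $p/n\to0$.

**Remark 1.** The multiplier of $n/p$ in the exponent is determined only up to a constant factor. Also, the volatility constructed for Theorem 1 has a memory of order $n$. The theorem therefore concerns heteroscedasticity of unknown form. It makes no claim about classes restricted by a fixed mixing rate, such as that of Chang, Yao & Zhou (2017).

## 4. Applications in model diagnosis

Theorem 3 in the arXiv version of Chang, Yao & Zhou (2017) asserts that their test remains valid for residuals from a consistent estimator. Some restriction on the estimator is needed even when $p=1$. Fit a first-order autoregression to Gaussian white noise, using the consistent estimate $n^{-1/4}$. The first residual autocorrelation is then $-n^{-1/4}+O_p(n^{-1/2})$, so their statistic diverges while its critical value stays bounded in probability. Our Theorem 1 shows that, under Condition 2 with $p$ proportional to $n$, no choice of estimator or calibration gives a valid test that is consistent against all fixed alternatives.

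The number of coefficients is not the cause by itself. The next result applies the conditioning device of Ogawara (1951); see also Dufour & Torrès (2000).

**Proposition 2.** *Let $d=1$ and $3\le p\le n/20$. There is a test that has exact level $\alpha$ under every stationary first-order autoregression with independent, identically distributed, nonsingular normal errors, and whose power against $Q_\delta$ tends to one whenever $n^{1/2}\delta\to\infty$.*

With $p=\lfloor n/20\rfloor$, the coefficient in $Q_\delta$ is therefore detectable at the rate $n^{-1/2}$ if the errors are known to be independent and normal. If their conditional covariance may vary by one per cent, a fixed nonzero coefficient can escape detection.

The limit also applies to individual coefficients.

**Corollary 1.** *Let $K=1$ in (1), and let $n$, $p$ and $\delta$ be as in Theorem 1. Any test of $(A_1)_{13}=0$ with level $\alpha$ under Conditions 1 and 2 has power at most $\alpha+\omega$ against the Gaussian model with identity error covariance whose only nonzero coefficient is $(A_1)_{13}=\delta$.*

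Hence no estimator of a single coefficient is uniformly consistent unless $p/n\to0$. Conversely, Proposition 1 and (5) also hold for $K=1$. For $p\le n$ and $\lambda=\lambda_0$ they give
$$
|\widehat\Theta-\Theta|_\infty=O_p\{(n^{-1}\log 2p)^{1/2}+e^{-cn/p}\}.
$$

## Appendix

### A.1. Technical lemmas

**Lemma A1.** *Let $\zeta_1,\ldots,\zeta_N\in\mathbb R^q$ be adapted to a filtration. Suppose that each is, given the past, centred normal with covariance at most $I$. Then $\|\sum_t\zeta_t\zeta_t^{\rm T}\|\le32(N+q)$ with probability at least $1-e^{-q}$.*

*Proof.* For a unit vector $u$, successive conditioning gives $E\exp\{\sum_t(u^{\rm T}\zeta_t)^2/4\}\le2^{N/2}$. Hence $\sum_t(u^{\rm T}\zeta_t)^2>4(N+4q)$ with probability at most $e^{-4q}$. The unit sphere has a $1/4$-net with at most $9^q$ points, and the operator norm is at most twice the maximum of the quadratic form over this net. A union bound completes the proof. ∎

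The next lemma is the core of the paper. It concerns variables $v_t\in\mathbb R$ and $z_t=(u_t^{\rm T},\nu_t)^{\rm T}\in\mathbb R^{q+1}$ for $t=1,\ldots,N$, with the convention $z_0=0$. Given $\theta>0$, put $e_t=v_t-\theta\nu_{t-1}$. Let $Q$ be the law under which all the $e_t$ and $z_t$ are independent and standard normal.

**Lemma A2.** *Given $\kappa>1$ and $\omega\in(0,1)$, there are $c,C>0$ such that the following holds whenever $q\ge C\log(2N)$ and $0<\theta\le ce^{-3N/q}$. There exist laws $P_\beta$, indexed by $\beta\in\mathbb R^q$ with $|\beta|\le2\theta^{1/2}$, and a distribution $\pi$ for $\beta$, such that:*

*(i) under $P_\beta$, the vector $\xi_t=(v_t-\beta^{\rm T}u_{t-1},z_t^{\rm T})^{\rm T}$ is, given the past, centred normal with covariance between $\kappa^{-1}I$ and $\kappa I$;*

*(ii) $d_{\rm TV}\{\int P_\beta\,\pi(d\beta),Q\}\le\omega$.*

*Proof.* Let $\varphi_0\le1/320$ be a constant to be chosen, and put $\varphi=\varphi_0/(1+N/q)$. Take $c\le\varphi_0/2$, so that $2\theta\le\varphi$. Let $\mathcal G_t$ be the $\sigma$-field generated by the data up to time $t$.

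*Step 1: a recursion computed from the data.* Start from $m_0=0$ and $V_0=(\theta/q)I_q$. Call time $t$ *regular* if all earlier times are regular and
$$
|m_{t-1}|^2+2\theta^2\le\varphi\theta,\qquad V_{t-1}\succeq\frac{\theta}{2q}I,\qquad|u_{t-1}|^2\le2q. \tag{A1}
$$
This event belongs to $\mathcal G_{t-1}$.

At a regular time $t\le N$, write $m=m_{t-1}$, $V=V_{t-1}$ and $a=(-m^{\rm T},\theta)^{\rm T}$. Let $\Pi$ project $\mathbb R^q$ onto the orthogonal complement of $m$, or of the first coordinate vector if $m=0$. Define
$$
g_t=\frac{a^{\rm T}z_t}{|a|},\qquad z_t^\circ=z_t-\frac{g_ta}{|a|},\qquad
f_t=Vu_{t-1},\qquad h_t=\frac{|a|}{q}\Pi u_t,\qquad H_t=(f_t,h_t).
$$
Since $\Pi m=0$, the vectors $\Pi u_t$ and $h_t$ are linear functions of $z_t^\circ$.

Call $t$ *active* if it is regular and $|\Pi u_t|^2\le2q$. At an active time, set
$$
m_t=m+f_te_t+h_tg_t,\qquad V_t=V-H_tH_t^{\rm T}.
$$
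At all other times leave the two quantities unchanged. If $t+1$ is regular, then $t$ is active.

Always $V\preceq(\theta/q)I$. By (A1), at a regular time $|a|^2\le\varphi\theta$ and $|f_t|^2\le2\theta^2/q$. At an active time we also have
$$
|h_t|^2\le2|a|^2/q,\qquad {\rm tr}(H_t^{\rm T}V^{-1}H_t)\le2\theta+4\varphi\le1/2. \tag{A2}
$$
In particular, $V_t$ stays positive definite.

The recursion is designed to make $\rho_t=\theta\nu_t-m_t^{\rm T}u_t$ small. We have $\rho_0=0$ and $\theta\nu_t-m^{\rm T}u_t=|a|g_t$. Hence at an active time
$$
\rho_t=|a|g_t(1-|\Pi u_t|^2/q)-e_tf_t^{\rm T}u_t .
$$
Under $Q$, given $\mathcal G_{t-1}$, the variables $e_t$, $g_t$ and $z_t^\circ$ are independent, and $|\Pi u_t|^2\sim\chi^2_{q-1}$. Therefore
$$
E_Q\{\rho_t^2\,1(t\text{ active})\}\le4\varphi\theta/q+4\theta^2/q\le6\varphi\theta/q. \tag{A3}
$$

*Step 2: the recursion rarely stops under $Q$.* Let $\mathcal E$ be the event that time $N+1$ is regular. On $\mathcal E$, all times up to $N$ are active. We check the three requirements in (A1).

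Put $b_t=|m_t|^2+2\theta^2$. Conditioning on $\mathcal G_{t-1}$ and $z^\circ_t$ shows that an active step adds $|f_t|^2+|h_t|^2\le2b_{t-1}/q$ to its expectation. Hence $(1+2/q)^{-t}b_t$ is a nonnegative supermartingale. By the maximal inequality,
$$
Q\Big(\max_{t\le N}b_t>\varphi\theta\Big)\le\frac{2\theta e^{2N/q}}{\varphi}\le\frac{2c}{\varphi_0}.
$$

At an active time, the Woodbury identity and (A2) give
$$
V_t^{-1}\preceq V^{-1}+2u_{t-1}u_{t-1}^{\rm T}+2(V^{-1}h_t)(V^{-1}h_t)^{\rm T}.
$$
At a regular time, $V^{-1}h_t$ is, given $\mathcal G_{t-1}$, centred normal with covariance at most $(4\varphi/\theta)I$. Set it to zero at other times, and apply Lemma A1 to this sequence and to $\{u_t\}$. With probability at least $1-2e^{-q}$, for all $t\le N$,
$$
\|V_t^{-1}\|\le\frac q\theta+64(N+q)\Big(1+\frac{4\varphi}\theta\Big)\le\frac q\theta(1+320\varphi_0)\le\frac{2q}\theta .
$$

Finally, $Q(|u_t|^2>2q)\le e^{-q/7}$. Combining the three bounds,
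$$
Q(\mathcal E^{\rm c})\le2c/\varphi_0+(N+2)e^{-q/7}. \tag{A4}
$$

*Step 3: attaching a parameter to the data.* Generate the data from $Q$, and then draw $\beta\sim N(m_N,V_N)$. Call the joint law $R$. We claim that under $R$,
$$
\beta\mid\mathcal G_t\sim N(m_t,V_t)\qquad(t=0,\ldots,N).
$$

Suppose that this holds at $t$. If $t$ is not regular, it clearly holds at $t-1$. Otherwise, condition on $\mathcal G_{t-1}$ and $z_t^\circ$, which determine $H_t$ and whether $t$ is active. If $t$ is active, then $(e_t,g_t)^{\rm T}$ is standard normal and
$$
\beta=m+H_t(e_t,g_t)^{\rm T}+\text{an independent }N(0,V-H_tH_t^{\rm T})\text{ vector}.
$$
So $\beta\sim N(m,V)$, and the same is true if $t$ is not active. The claim follows by backward induction.

In particular, $\beta\sim N\{0,(\theta/q)I\}$. The argument also shows that, at a regular time, $z_t^\circ$ is standard normal on $a^\perp$ given $\beta$ and $\mathcal G_{t-1}$. At an active time, the formula for a conditional normal distribution gives
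$$
(e_t,g_t)^{\rm T}\mid\beta,\mathcal G_{t-1},z_t^\circ\ \sim\ N\{H_t^{\rm T}V^{-1}(\beta-m),\ I_2-H_t^{\rm T}V^{-1}H_t\}.
$$
Since $f_t^{\rm T}V^{-1}=u_{t-1}^{\rm T}$, this is equivalent to
$$
\begin{pmatrix}v_t-\beta^{\rm T}u_{t-1}\\ g_t\end{pmatrix}\sim
N\left\{\begin{pmatrix}\rho_{t-1}\\ h_t^{\rm T}V^{-1}(\beta-m)\end{pmatrix},\ I_2-H_t^{\rm T}V^{-1}H_t\right\}. \tag{A5}
$$

*Step 4: the laws $P_\beta$.* For any $\beta\in\mathbb R^q$, define $P_\beta$ sequentially. At a time that is not regular, let $\xi_t$ be standard normal. At a regular time, draw $z_t^\circ$ from the standard normal law on $a^\perp$, and then draw
$$
\begin{pmatrix}v_t-\beta^{\rm T}u_{t-1}\\ g_t\end{pmatrix}\sim
N\left\{\begin{pmatrix}0\\ h_t^{\rm T}V^{-1}(\beta-m)\end{pmatrix},\ I_2-D_t\right\}, \tag{A6}
$$
where
$$
D_t={\rm diag}\{u_{t-1}^{\rm T}Vu_{t-1},\ |a|^2{\rm tr}(\Pi V^{-1})/q^2\}.
$$

The matrix $D_t$ is $\mathcal G_{t-1}$-measurable and satisfies $0\preceq D_t\preceq2\varphi I_2$. The mean in (A6) is linear in $z_t^\circ$. Hence $\xi_t$ is centred normal given the past.

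If $|\beta|\le2\theta^{1/2}$, then $|\beta-m|\le3\theta^{1/2}$, and this linear function has norm at most
$$
\frac{|a|}{q}\,\|V^{-1}\|\,|\beta-m|\le6\varphi^{1/2}.
$$
So $\xi_t$ is a standard normal vector multiplied by $I+M_t$, where $\|M_t\|\le6\varphi^{1/2}+2\varphi\le8\varphi_0^{1/2}$. This proves (i) if $\varphi_0$ is small enough in terms of $\kappa$.

*Step 5: comparing the laws.* In this step $C'$ denotes an absolute constant. At an active time, both covariance matrices in (A5) and (A6) lie between $I_2/2$ and $I_2$. The Kullback–Leibler divergence of (A5) from (A6) is therefore at most $C'$ times
$$
\rho_{t-1}^2+(u_{t-1}^{\rm T}h_t)^2+\{h_t^{\rm T}V^{-1}h_t-|a|^2{\rm tr}(\Pi V^{-1})/q^2\}^2 .
$$
This quantity does not involve $\beta$. On the event that $t$ is active, its three terms have $Q$-expectations at most
$$
\frac{6\varphi\theta}q,\qquad\frac{2\varphi\theta}q,\qquad\frac{8\varphi^2}q .
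$$
The first bound is (A3), and the second follows from $|u_{t-1}|^2\le2q$. For the third, the expression in braces is a centred Gaussian quadratic form given $\mathcal G_{t-1}$, with variance $2|a|^4q^{-4}{\rm tr}\{(\Pi V^{-1}\Pi)^2\}$.

Let $R'$ be the joint law obtained from $R$ by replacing (A5) with (A6) at active times. The chain rule bounds the divergence of $R$ from $R'$ by $C'N\varphi/q\le C'\varphi_0$. Pinsker's inequality then gives $d_{\rm TV}(R,R')\le(C'\varphi_0)^{1/2}$.

Let $R''$ be the joint law under which $\beta\sim N\{0,(\theta/q)I\}$ and the data follow $P_\beta$. The laws $R'$ and $R''$ have the same transitions until the first time that is not active. Thus
$$
d_{\rm TV}(R',R'')\le R'(\mathcal E^{\rm c})\le Q(\mathcal E^{\rm c})+d_{\rm TV}(R,R').
$$

Take $\pi$ to be $N\{0,(\theta/q)I\}$ conditioned on $|\beta|\le2\theta^{1/2}$, an event of probability at least $1-e^{-q/2}$. The data have law $Q$ under $R$, so (A4) yields
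$$
d_{\rm TV}\Big\{\int P_\beta\,\pi(d\beta),Q\Big\}\le2(C'\varphi_0)^{1/2}+2c/\varphi_0+(N+3)e^{-q/7}.
$$
Choosing first $\varphi_0$, then $c$ and then $C$ proves (ii). ∎

From now on we fix $j$ in (2) and omit it from the notation.

**Lemma A3.** *For any data, $|s_t|$ is nonincreasing, $\sum_tw_t^2\le2\lambda/n$, and*
$$
\gamma_{t+K}(x_{t+K}^{\rm T}s_t)^2\le K(|s_t|^2-|s_{t+K}|^2). \tag{A7}
$$

*Proof.* Put $\eta_t=\gamma_t^{1/2}x_t^{\rm T}s_{t-1}$. Since $\gamma_t|x_t|^2\le1$,
$$
|s_{t-1}|^2-|s_t|^2=(2-\gamma_t|x_t|^2)\eta_t^2\ge\eta_t^2 .
$$
Hence $w_t^2=\gamma_t\eta_t^2\le2\lambda(|s_{t-1}|-|s_t|)/n$. Summing over $t$ gives the second assertion.

Next, $s_t=s_{t+K-1}+\sum_{r=t+1}^{t+K-1}\eta_r\gamma_r^{1/2}x_r$, and each $\gamma_r^{1/2}x_r$ has length at most one. Therefore
$$
|\gamma_{t+K}^{1/2}x_{t+K}^{\rm T}s_t|\le\sum_{r=t+1}^{t+K}|\eta_r|,
$$
and (A7) follows from the Cauchy–Schwarz inequality. ∎

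The last lemma includes a small-ball estimate of the kind used by Simchowitz et al. (2018).

**Lemma A4.** *Let Conditions 1 and 2 hold. Put $c_0^2=\{2\kappa(1+C_1)^2\}^{-1}$ and $\pi_0=(512\kappa^4)^{-1}$.*

*(i) For every $\mathcal F_{t-1}$-measurable unit vector $u$, we have ${\rm pr}(|u^{\rm T}x_{t+K}|\ge c_0\mid\mathcal F_{t-1})\ge\pi_0$.*

*(ii) For every $L\ge1$, we have ${\rm pr}(\sum_{t=0}^{L-1}|y_t|^2>4\kappa C_1^2Lp)\le e^{-Lp/2}$.*

*Proof.* (i) Condition throughout on $\mathcal F_{t-1}$, and let $\xi=(\varepsilon_{t+K-1}^{\rm T},\ldots,\varepsilon_t^{\rm T})^{\rm T}$. By (1), $Bx_{t+K}-\xi$ is $\mathcal F_{t-1}$-measurable, where $B$ is block triangular with identity diagonal blocks and $\|B\|\le1+C_1$. Thus
$$
X=u^{\rm T}x_{t+K}=\mu+b^{\rm T}\xi,
$$
where $\mu$ and $b$ are $\mathcal F_{t-1}$-measurable and $|b|\ge(1+C_1)^{-1}$.

By Condition 2, $b^{\rm T}\xi$ is centred, has variance at least $|b|^2/\kappa$, and is sub-Gaussian with parameter $\kappa|b|^2$. Its fourth moment is therefore at most $16\kappa^2|b|^4$. It follows that $EX^2\ge2c_0^2$ and $EX^4\le128\kappa^4(EX^2)^2$. The Paley–Zygmund inequality gives (i).

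(ii) Integrating the first inequality of Condition 2 over $u\sim N\{0,(2\kappa)^{-1}I\}$ gives
$$
E[\exp\{|\varepsilon_t|^2/(4\kappa)\}\mid\mathcal F_{t-1}]\le2^{p/2}.
$$
Also $(\sum_t|y_t|^2)^{1/2}\le\sum_j\|\Psi_j\|(\sum_t|\varepsilon_{t-j}|^2)^{1/2}$. Jensen's inequality with weights proportional to $\|\Psi_j\|$ then yields
$$
E\exp\Big\{\sum_t|y_t|^2/(4\kappa C_1^2)\Big\}\le2^{Lp/2}.
$$
Markov's inequality gives (ii). ∎

### A.2. Proof of Proposition 1

The weight $w_t$ is $\mathcal F_{t-1}$-measurable. By Condition 2, for every real $r$,
$$
E\exp\Big(r\sum_tw_t\varepsilon_{i,t}-\kappa r^2\sum_tw_t^2/2\Big)\le1 .
$$
Lemma A3 gives $\sum_tw_t^2\le2\lambda/n$. Optimizing over $r$, we obtain
$$
{\rm pr}\Big(\Big|\sum_tw_t\varepsilon_{i,t}\Big|>n^{-1/2}{\rm cv}_\alpha\Big)\le2\exp\Big(-\frac{{\rm cv}_\alpha^2}{4\kappa\lambda}\Big)=\frac{\alpha}{Kp^2}. \tag{A8}
$$
Since $|\Theta_i|\le C_1$, the result follows from (3) and a union bound over the $Kp^2$ entries. ∎

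### A.3. Proof of Theorem 1

Apply Lemma A2 with $\omega/2$ in place of $\omega$ and
$$
q=p-3,\qquad\theta=\delta/\tau,\qquad N=\lceil2(n+2K)/\omega\rceil .
$$
Its hypotheses hold for suitable $c$ and $C$, because $q\ge p/2$ and $N$ is at most a constant multiple of $n$.

Fix $\beta$ with $|\beta|\le2\theta^{1/2}$. From a draw of $P_\beta$ and independent standard normal variables $\varepsilon_{2,t}$, form the block of errors
$$
\varepsilon_t=(v_t-\beta^{\rm T}u_{t-1},\ \varepsilon_{2,t},\ \nu_t,\ u_t^{\rm T})^{\rm T}\qquad(t=1,\ldots,N).
$$
Place independent copies of this block end to end along $\mathbb Z$. Shift the sequence by an independent variable $U$ that is uniform on $\{0,\ldots,N-1\}$. The result is strictly stationary and ergodic. By Lemma A2(i), it satisfies (4) with $\mathcal F_t$ generated by $U$ and the errors up to time $t$.

Define the observed series by
$$
y_{1,t}=\beta^{\rm T}(y_{4,t-1},\ldots,y_{p,t-1})^{\rm T}-\theta y_{3,t-1}+\varepsilon_{1,t},\qquad
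y_{3,t}=-\tau y_{2,t-d}+\varepsilon_{3,t},
$$
and $y_{i,t}=\varepsilon_{i,t}$ for $i\ne1,3$. This is an autoregression of order at most $d$. For small $c$ we have $\sum_k\|A_k\|\le2\theta^{1/2}+\theta+\tau\le4\tau$, so Condition 1 holds.

The sample depends on at most $n+2K$ consecutive errors. With probability at least $1-\omega/2$ over $U$, these all lie in one block. On that event, indexing time within the block,
$$
y_{1,t}=v_t-\theta\nu_{t-1}+\delta\varepsilon_{2,t-d-1},\qquad
y_{2,t}=\varepsilon_{2,t},\qquad
y_{3,t}=\nu_t-\tau\varepsilon_{2,t-d},
$$
and the remaining components equal $u_t$.

These expressions do not involve $\beta$. If the variables $(v_t,z_t)$ have law $Q$, they produce a sample with law $Q_\delta$. Mixing over $\pi$ and using Lemma A2(ii), the total variation distance from $Q_\delta$ is at most $\omega/2+\omega/2$. A test of level $\alpha$ under every law in the mixture also has level $\alpha$ under the mixture, which gives the last assertion. ∎

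### A.4. Proof of Theorem 2

Let $J=\lfloor n/K\rfloor\ge n/(2K)$. For $l=0,\ldots,J$, put $r_l=|s_{lK}|$. Let $\bar s_l=s_{lK}/r_l$, or a fixed unit vector if $r_l=0$. This vector is $\mathcal F_{lK-1}$-measurable. By Lemma A4(i) and the Azuma–Hoeffding inequality, with probability at least $1-\exp(-\pi_0^2J/2)$, at least $\pi_0J/2$ of the indices $l\in\{1,\ldots,J\}$ satisfy
$$
|x_{lK}^{\rm T}\bar s_{l-1}|\ge c_0 .
$$

Put $M=16\kappa C_1^2K/\pi_0$. We have $\sum_{l=1}^J|x_{lK}|^2=\sum_{t=0}^{JK-1}|y_t|^2$. By Lemma A4(ii), with probability at least $1-e^{-JKp/2}$, at most $\pi_0J/4$ indices satisfy $|x_{lK}|^2>Mp$.

Suppose that both events occur and that $s_n\ne0$. Then at least $\pi_0J/4$ indices satisfy both $|x_{lK}^{\rm T}\bar s_{l-1}|\ge c_0$ and $|x_{lK}|^2\le Mp$. For each of them,
$$
\gamma_{lK}\ge\min\{\lambda/(nr_{l-1}),\,1/(Mp)\},
$$
so (A7) gives
$$
r_{l-1}-r_l\ge\frac{r_{l-1}^2-r_l^2}{2r_{l-1}}\ge\frac{c_0^2}{2K}\min\Big(\frac\lambda n,\frac{r_{l-1}}{Mp}\Big).
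$$

The total decrease of $r_l$ is at most one. The minimum can therefore equal $\lambda/n$ for at most $2Kn/(c_0^2\lambda)$ of these indices. This number is at most $\pi_0J/8$ when $\lambda\ge\lambda_0=32K^2/(\pi_0c_0^2)$. At each of the remaining indices, $r_l\le\{1-c_0^2/(2KMp)\}r_{l-1}$. Hence
$$
|s_n|\le\exp\{-\pi_0c_0^2J/(16KMp)\},
$$
which proves (5).

For the power, choose $i$ and $j>dp$ with $|\Theta_{ij}|=\Delta$. By (3), (5) and (A8), with the stated probability,
$$
|\widehat\Theta_{ij}|-C_1|s_{j,n}|\ge\Delta-n^{-1/2}{\rm cv}_\alpha-2C_1e^{-cn/p}>n^{-1/2}{\rm cv}_\alpha .
$$
This completes the proof. ∎

### A.5. Proof of Theorem 3

The upper bound follows from Proposition 1 and Theorem 2 with $\lambda=\lambda_0$.

For the lower bound, put $\omega=(1-2\alpha)/2$. Theorem 1 gives $\delta^*_{n,p}\ge ce^{-Cn/p}$ when $p\ge C\log n$. For smaller $p$ and large $n$, this quantity is below $(n^{-1}\log p)^{1/2}$. It remains to bound $\delta^*_{n,p}$ below by a multiple of $(n^{-1}\log p)^{1/2}$, which is a standard calculation.

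Let the null law be standard Gaussian white noise. For $i=2,\ldots,p$, consider the alternative in which the $i$th series is replaced by $y_{i,t}=\delta y_{1,t-d-1}+\varepsilon_{i,t}$. Take
$$
\delta^2=\frac{\omega^2\log p}{2(n+K)} .
$$
For large $n$, Condition 1 holds and $\delta^2\le1/4$.

Reveal $d+1$ further initial values of the first series, which can only help a test. Let $L_i$ be the resulting likelihood ratios. Conditioning on the first series shows that, under the null law, $E(L_iL_{i'})=1$ for $i\ne i'$, and
$$
E(L_i^2)=(1-2\delta^2)^{-(n+K)/2}\le p^{\omega^2}.
$$
The uniform mixture of these alternatives thus has $\chi^2$-divergence at most $(p^{\omega^2}-1)/(p-1)\le\omega^2$ from the null law. No test of level $\alpha$ has power above $\alpha+\omega<1-\alpha$ against all of them.

Every law used in the two lower bounds has stationary, ergodic errors of the form (4). This proves the final assertion. ∎

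### A.6. Proofs of Proposition 2 and Corollary 1

For Proposition 2, let $n'=\lfloor(n-1)/5\rfloor$. Regress $y_{1,t}$ on $y_{t-1}$, $y_{t+1}$ and $y_{2,t-2}$ over $t=5,10,\ldots,5n'$. Apply the two-sided $t$-test to the last coefficient.

Under a Gaussian first-order autoregression, condition on the observations at all other times. By the Markov property, the responses are independent and normal with a common variance. Their means are a fixed linear function of $(y_{t-1},y_{t+1})$. The test is therefore exact, with $n'-2p-1$ degrees of freedom.

Under $Q_\delta$, the regression holds with last coefficient $\delta$ and standard normal errors independent of the design. The rows of the design are independent and identically distributed normal vectors. The conditional variance of $y_{2,t-2}$ given $(y_{t-1},y_{t+1})$ is $(1+\tau^2)^{-1}$. Hence the squared noncentrality parameter is distributed as $\delta^2\chi^2_{n'-2p}/(1+\tau^2)$. It diverges in probability, because $n'-2p\ge n/10-1$. ∎

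For Corollary 1, repeat § A.3 with $\theta=\delta$ and
$$
y_{1,t}=\beta^{\rm T}(y_{4,t-1},\ldots,y_{p,t-1})^{\rm T}+\varepsilon_{1,t},\qquad y_{i,t}=\varepsilon_{i,t}\quad(i\ne1).
$$
Each such law has $(A_1)_{13}=0$. Within a block we have $y_{1,t}=v_t$, which under $Q$ equals $\delta y_{3,t-1}+e_t$. The mixture is therefore within $\omega$ of the stated Gaussian model. ∎
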